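# Winnowing by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amid and Warmuth (2020) showed that gradient descent on the square roots of the weights of a linear predictor satisfies the same worst-case square loss bound as the unnormalized exponentiated gradient algorithm. Their proof rests on a long sign analysis of the derivatives of a transcendental function of two variables. We prove the bound, with the same learning rates and constants, from a quadratic estimate of the logarithm, one completed square, and the inequality $(a+b)^2\ge 4ab$. The bound for the normalized update follows with no further calculation. The method also proves a bound for instances of both signs that they left as a claim.

## 1. Introduction

Winnow (Littlestone, 1988), Hedge (Freund and Schapire, 1997), and the exponentiated gradient algorithms EG and EGU (Kivinen and Warmuth, 1997) learn sparse targets at a cost that is logarithmic in the dimension. Amid and Warmuth (2020) discovered that gradient descent (GD) can do the same, provided each weight $w_i$ is written as $u_i^2$ and the gradient step is taken in $u_i$.

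Their central result is Theorem 7 of that paper: for linear regression, reparameterized EGU has exactly the bound of EGU. Their Winnow and Hedge bounds take a few lines each, but this one is much harder. Its proof maximizes over the comparator's prediction, which leaves a function of two variables containing a logarithm and its square. To show that this function is non-positive, it computes a second derivative, majorizes it, differentiates the majorant, and checks the signs of two large rational expressions. The normalized update is handled by another second-derivative calculation.

We avoid these calculations. We replace the logarithm by a quadratic at the outset, using the smallest possible update factor of the current trial to set its curvature. What remains is the classical analysis of GD for the square loss, with one extra term. The classical analysis completes a square and discards it. We keep the square, and it pays for the extra term.

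**Previous work.** The relative entropy potential, the form of the per-trial inequality, the treatment of clipping, and the tuning go back to Kivinen and Warmuth (1997), and all are used by Amid and Warmuth (2020). The square loss analysis of GD is due to Cesa-Bianchi et al. (1993). Our estimate of the logarithm is a standard Taylor bound. Its special case $\log(1+z)\ge z-z^2$ underlies the Prod algorithm of Cesa-Bianchi et al. (2007). That normalization can only help is an instance of the Bregman projection argument (see Herbster and Warmuth, 2001). Our contribution is the short route from these ingredients to the exact constants.

We know of no proof of the regression bound other than the original one. Warmuth et al. (2021) use the bound to separate sparse from fully connected networks. For general reparameterizations, Ghai et al. (2022) obtain regret $O(T^{2/3})$, which Barakat et al. (2026) improve to $O(\sqrt T)$. Those results grow with the horizon and require a regularizer with bounded derivatives, which excludes the entropy near zero weights. They do not give the bound considered here.

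**Outline.** Section 2 contains two short lemmas. Section 3 covers Winnow and Hedge for completeness and can be skipped. Section 4 proves the main result, Theorem 5, and then treats the normalized update. Section 5 lists open problems. A few of the original statements contain misprints or omit a hypothesis that their proofs use. We state the versions addressed by those proofs and explain the differences in Appendix A.

**Notation.** We write $\odot$ for the componentwise product and $\Delta^{n-1}$ for the probability simplex. For $\boldsymbol r,\boldsymbol w\in\mathbb R^n_{\ge0}$, the relative entropy is
$$D_{\rm RE}(\boldsymbol r,\boldsymbol w)=\sum_i\Big(r_i\log\frac{r_i}{w_i}-r_i+w_i\Big)\ \ge 0,$$
where the logarithmic term is zero if $r_i=0$. The weight vector in trial $t$ is always $\boldsymbol w^t=\boldsymbol u^t\odot\boldsymbol u^t$. The total losses of the algorithm and of a comparator $\boldsymbol r$ over trials $1,\dots,T$ are $L_A$ and $L_{\boldsymbol r}$. We put $D_{\boldsymbol r}=D_{\rm RE}(\boldsymbol r,\boldsymbol w^1)$ and assume it is finite, since otherwise the bounds are vacuous.

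## 2. The Progress of a Reparameterized Update

Every update in this paper has the form $u_i'=u_i(1+z_i)$, that is,
$$w_i'=w_i(1+z_i)^2. \tag{1}$$
The normalized updates then divide $\boldsymbol u'$ by $\|\boldsymbol u'\|_2$, which divides $\boldsymbol w'$ by $Z=\sum_iw_i'$. The *progress* of an update is the decrease in $D_{\rm RE}(\boldsymbol r,\cdot)$. Summed over the trials, the progress telescopes to at most $D_{\boldsymbol r}$.

**Lemma 1 (Progress)** *Let $0<m\le1$ and suppose $1+z_i\ge m$ for all $i$. The progress $P$ of update (1) satisfies*
$$P=\sum_i\Big(2r_i\log(1+z_i)-w_i(2z_i+z_i^2)\Big)\ \ge\ \sum_i\Big(2(r_i-w_i)z_i-\Big(\frac{r_i}m+w_i\Big)z_i^2\Big).$$
*If $\boldsymbol r\in\Delta^{n-1}$, then normalizing does not decrease the progress.*

**Proof** The equality follows from the definition of $D_{\rm RE}$. The inequality holds because, for $1+z\ge m$,
$$z-\log(1+z)=z^2\int_0^1\frac{\tau\,d\tau}{1+\tau z}\le\frac{z^2}{2m}.$$
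For $\boldsymbol r\in\Delta^{n-1}$ we have $D_{\rm RE}(\boldsymbol r,\boldsymbol w')-D_{\rm RE}(\boldsymbol r,\boldsymbol w'/Z)=Z-1-\log Z\ge0$. ■

The second lemma is the usual tuning of the learning rate $\eta$. We use it for Hedge and for regression, where $L_A$ is continuous in $\eta$ on the relevant interval.

**Lemma 2 (Tuning)** *Let $K>0$. Suppose $L_A$ is continuous in $\eta\in[0,1/K]$ and*
$$L_A\le\frac{L_{\boldsymbol r}}{1-\eta K}+\frac{D_{\boldsymbol r}}\eta\qquad\text{for all }0<\eta<1/K. \tag{2}$$
*If $L\ge L_{\boldsymbol r}$ and $D\ge D_{\boldsymbol r}$ are not both zero, then*
$$\eta=\frac{\sqrt D}{\sqrt{KL}+K\sqrt D}\qquad\text{gives}\qquad L_A\le L_{\boldsymbol r}+2\sqrt{KLD}+KD_{\boldsymbol r}. \tag{3}$$

**Proof** For $L,D>0$, substitute $1/(1-\eta K)=1+\sqrt{KD/L}$ and $1/\eta=K+\sqrt{KL/D}$ into (2). The cases $L=0$ and $D=0$ follow by continuity. ■

## 3. Reparameterized Winnow and Hedge

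Reparameterized Winnow predicts $+1$ if $\boldsymbol w^t\cdot\boldsymbol x^t\ge\theta$ and $-1$ otherwise. It updates only after a mistake, using (1) with $\boldsymbol z=\eta y^t\boldsymbol x^t$. The original argument is already short, and we only restate it in our notation.

**Theorem 3 (Amid and Warmuth, 2020, Theorem 3)** *Let $\boldsymbol x^t\in[0,1]^n$ and $y^t\in\{\pm1\}$. Suppose $\boldsymbol r\in\{0,1\}^n$ has $k\ge1$ ones, with $\boldsymbol r\cdot\boldsymbol x^t\ge\frac12$ when $y^t=+1$ and $\boldsymbol r\cdot\boldsymbol x^t=0$ when $y^t=-1$. With $\eta=0.85$, $\theta=\frac{\log(1+\eta)}{4\eta}\approx0.18$, and $u^1_i=\sqrt{k/n}$, there are at most $5.66\,k\log\frac nk$ mistakes.*

**Proof** We use the equality in Lemma 1 and $x_i^2\le x_i$. On a mistake with $y=-1$, the logarithmic terms vanish and $P\ge\theta(2\eta-\eta^2)$. On a mistake with $y=+1$, concavity gives $\log(1+\eta x_i)\ge x_i\log(1+\eta)$, so
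$$P\ge\log(1+\eta)-\theta(2\eta+\eta^2)=\theta(2\eta-\eta^2).$$
This number exceeds $1/5.66$, and $D_{\boldsymbol r}=k\log\frac nk$. ■

Reparameterized Hedge starts with $\|\boldsymbol u^1\|_2=1$. On a loss vector $\boldsymbol\ell^t\in[0,1]^n$ it incurs loss $\boldsymbol w^t\cdot\boldsymbol\ell^t$, applies (1) with $\boldsymbol z=-\eta\boldsymbol\ell^t$, and normalizes.

**Theorem 4 (Amid and Warmuth, 2020, Theorem 5)** *Let $\boldsymbol r\in\Delta^{n-1}$ satisfy $L_{\boldsymbol r}=\sum_t\boldsymbol r\cdot\boldsymbol\ell^t\le L$ and $D_{\boldsymbol r}\le D$, with $L,D$ not both zero. Then $\eta=\sqrt D/(\sqrt L+\sqrt D)$ gives $L_A\le L_{\boldsymbol r}+2\sqrt{LD}+D_{\boldsymbol r}$.*

**Proof** For $0<\eta<1$, Lemma 1 with $m=1-\eta$ and $\ell_i^2\le\ell_i$ gives
$$P\ge\eta(2-\eta)\Big(\boldsymbol w\cdot\boldsymbol\ell-\frac{\boldsymbol r\cdot\boldsymbol\ell}{1-\eta}\Big).$$
Summing and using $2-\eta\ge1$ yields (2) with $K=1$. Now apply Lemma 2. ■

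## 4. Reparameterized EGU and EG for Linear Regression

In regression the losses are
$$L_A=\sum_t(y^t-\hat y^t)^2\qquad\text{and}\qquad L_{\boldsymbol r}=\sum_t(y^t-\boldsymbol r\cdot\boldsymbol x^t)^2,$$
where $\hat y^t$ is the algorithm's prediction. The original EGU multiplies $w_i^t$ by $\exp(2\eta(y^t-\hat y^t)x_i^t)$. Kivinen and Warmuth (1997) proved the bounds (4) and (5) below for it, with predictions clipped at $Y$. Its reparameterization is as follows.

> **Algorithm 1** Reparameterized EGU
>
> **Parameters** start vector $\boldsymbol u^1\in\mathbb R^n$, learning rate $\eta$, label bound $Y$
>
> **for** $t=1$ to $T$ **do**
>
> - Given $\boldsymbol x^t$, predict $\hat y^t=\min\{(\boldsymbol u^t\odot\boldsymbol u^t)\cdot\boldsymbol x^t,\ Y\}$
> - Given $y^t$, set $\boldsymbol u^{t+1}=\boldsymbol u^t+\eta\,(y^t-\hat y^t)\,\boldsymbol u^t\odot\boldsymbol x^t$

**Theorem 5 (Main theorem; Amid and Warmuth, 2020, Theorem 7)** *Let $X,Y>0$, and let $\boldsymbol x^t\in[0,X]^n$ and $y^t\in[0,Y]$ for all $t$. For every start vector and every $\boldsymbol r\in\mathbb R^n_{\ge0}$, Algorithm 1 satisfies (2) with $K=2XY$. In particular, $\eta=1/(3XY)$ gives*
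$$L_A\le3\,(L_{\boldsymbol r}+XYD_{\boldsymbol r}). \tag{4}$$
*If $L\ge L_{\boldsymbol r}$ and $D\ge D_{\boldsymbol r}$ are not both zero, then $\eta=\sqrt D/(\sqrt{2LXY}+2XY\sqrt D)$ gives*
$$L_A\le L_{\boldsymbol r}+2\sqrt{2LXYD}+2XYD_{\boldsymbol r}. \tag{5}$$

**Proof** Both (4) and (5) follow from (2), the latter by Lemma 2. Divide the instances by $X$ and the labels by $Y$, multiply the weights and $\boldsymbol r$ by $X/Y$, and multiply $\eta$ by $XY$. This preserves the update factors and divides both sides of (2) by $Y^2$. So we may assume $X=Y=1$ and $0<\eta<\frac12$.

Fix a trial, drop the index $t$, and write
$$\delta=y-\hat y\in[-1,1],\qquad s=\boldsymbol r\cdot\boldsymbol x,\qquad p=\boldsymbol w\cdot\boldsymbol x,\qquad\kappa=1-2\eta.$$
We show that
$$\frac P\eta\ \ge\ \delta^2-\frac{(y-s)^2}\kappa. \tag{6}$$
Summing (6) over the trials gives (2).

*Bounding the progress.* Apply Lemma 1 with $z_i=\eta\delta x_i$ and $m=\min\{1,1+\eta\delta\}\ge\frac12$. Since $x_i^2\le x_i$,
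$$\frac P\eta\ \ge\ 2\delta(s-p)-\eta\delta^2\Big(\frac sm+p\Big)\ \ge\ 2\delta(s-\hat y)-\eta\delta^2\Big(\frac sm+1\Big). \tag{7}$$
The second inequality is clear if $\hat y=p\le1$. Otherwise $p>\hat y=1$ and $\delta\le0$, and its left side exceeds its right side by $(p-1)|\delta|(2-\eta|\delta|)\ge0$.

*Completing the square.* Put $c=y-\kappa\delta$. Expanding $(s-c)^2=((s-y)+\kappa\delta)^2$ shows that
$$2\delta(s-\hat y)-(1-\kappa)\delta^2=\delta^2-\frac{(y-s)^2}\kappa+\frac{(s-c)^2}\kappa. \tag{8}$$
The right side of (7) equals the left side of (8) minus $\eta\delta^2(s-m)/m$. So (6) follows once we show
$$(s-c)^2\ \ge\ \kappa\eta\delta^2\,\frac{s-m}m. \tag{9}$$

*Using the square.* Inequality (9) is trivial for $s\le m$, so let $s>m$. The center $c=y-\kappa\delta=\hat y+2\eta\delta$ lies on the other side of $m$:
$$m-c=\begin{cases}(1-y)+\kappa|\delta|&\text{if }\delta\ge0,\\ (1-\hat y)+\eta|\delta|&\text{if }\delta<0.\end{cases}$$
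In both cases $m-c\ge\kappa\eta|\delta|$. Hence, by $(a+b)^2\ge4ab$,
$$(s-c)^2\ \ge\ 4(m-c)(s-m)\ \ge\ 4\kappa\eta|\delta|\,(s-m).$$
This implies (9), because $|\delta|/m\le2$. ■

The choice of $m$ is what preserves the constants. With the fixed value $m=\frac12$, the factor $s/m+1$ in (7) would be near $3$ when $s$, $y$ and $\hat y$ are all near $1$, whereas the theorem needs it to be near $2$.

Reparameterized EG starts with $\|\boldsymbol u^1\|_2=1$, predicts $\hat y^t=\boldsymbol w^t\cdot\boldsymbol x^t$, and normalizes after each update of Algorithm 1. It needs no separate analysis.

**Theorem 6 (Amid and Warmuth, 2020, Theorem 9)** *Let $\boldsymbol x^t\in[0,X]^n$ and $y^t\in[0,X]$. For every $\boldsymbol r\in\Delta^{n-1}$, reparameterized EG satisfies the conclusions of Theorem 5 with $Y=X$.*

**Proof** Since $\boldsymbol w^t\in\Delta^{n-1}$, clipping at $X$ has no effect. By Lemma 1, inequality (6) survives normalization. ■

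For instances of both signs, Amid and Warmuth (2020, Claim 1) state a bound and reduce it to an inequality that they leave unproved. Their bound is the case $K=8X^2$ of the next theorem, and $K=4X^2$ improves it.

**Theorem 7 (Reparameterized EG on two-sided instances)** *Let $X>0$, $\boldsymbol x^t\in[-X,X]^n$ and $y^t\in[-X,X]$. For every $\boldsymbol r\in\Delta^{n-1}$ and every $K\ge4X^2$, reparameterized EG satisfies (2) and (3).*

**Proof** Scale to $X=1$ and let $0<\eta<1/K\le\frac14$. In the notation above, $|\delta|\le2$ and $|z_i|\le\eta|\delta|\le\frac12$. Both $\boldsymbol r$ and $\boldsymbol w$ sum to one, so Lemma 1 with $m=\frac12$ gives
$$\frac P\eta\ge2\delta(s-\hat y)-3\eta\delta^2\ge2\delta(s-\hat y)-K\eta\delta^2.$$
Identity (8) holds for any $\kappa>0$, so (6) holds with $\kappa=1-\eta K$. Sum over the trials and apply Lemma 2. ■

## 5. Open Problems

Theorem 6 has $K=2X^2$, while Theorem 7 needs $K\ge4X^2$. The unfinished calculation in Appendix C of Amid and Warmuth (2020) uses the learning rates that correspond to $K=2X^2$. Is there a short proof of that constant for two-sided instances? It would also be interesting to extend the proof of Theorem 5 to matrix weights $\boldsymbol W=\boldsymbol U\boldsymbol U^\top$. Everything after (7) is scalar, so the main missing ingredient is a matrix version of Lemma 1.

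## References

E. Amid and M. K. Warmuth. Winnowing with gradient descent. In *Conference on Learning Theory (COLT)*, PMLR 125:163–182, 2020.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for a generalization of the Widrow-Hoff rule. In *Conference on Computational Learning Theory (COLT)*, pages 429–438, 1993.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66(2-3):321–352, 2007.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

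U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. arXiv:2205.15235, 2022.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 1:281–309, 2001.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

M. K. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. In *Algorithmic Learning Theory (ALT)*, PMLR 132:1214–1236, 2021.

## Appendix A. Differences from the Printed Statements

Theorem and equation numbers in this appendix refer to Amid and Warmuth (2020).

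**Clipping in their Theorem 7.** Their algorithm and proof use the clipped prediction, as ours do, but their displayed bounds show $\boldsymbol w^t\cdot\boldsymbol x^t$. The unclipped reading is false. For $n=T=X=Y=1$, $x=1$, $y=r=0$ and $w^1=4$, the unclipped loss is $16$ and their bound (13) is $12$.

**Labels in their Theorem 9.** The assumption $y^t\in[0,X]$ appears only in their proof. Likewise, the sketch for their Claim 1 uses $|y^t-\hat y^t|\le2X$. Some restriction is necessary. Take $X=1$, $\eta=\frac13$, $\boldsymbol w^1=(\frac12,\frac12)$ and $\boldsymbol x^t=(1,0)$ throughout. The label $y^1=-\frac52$ sets the first weight to zero permanently. If all later labels are $1$, the algorithm loses $1$ in each later trial, while $\boldsymbol r=(1,0)$ loses nothing more.

**The tuned rate in their Theorem 9.** Their proof produces $\eta=\sqrt D/(X\sqrt{2L}+2X^2\sqrt D)$, which is the rate we use. The printed rate (22) equals $2$ when $X=1$ and $L=0$, and this is too large. Take $\boldsymbol w^1=(\frac34,\frac14)$, $\boldsymbol x^t=(1,0)$ and $y^t=\frac14$. The first update sets the first weight to zero, and every later trial costs $\frac1{16}$, although $\boldsymbol r=(\frac14,\frac34)$ has no loss.

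**The start vector in their Theorem 3.** It is printed as $\sqrt{n/k}$. The initial divergence $k\log\frac nk$ used in their proof corresponds to $\sqrt{k/n}$.

**The constant $L$ in their Theorem 5.** It is printed as a bound on the loss of the best expert, but the tuning needs it to bound the loss of $\boldsymbol r$. Take $\boldsymbol w^1=\boldsymbol r=(\frac12,\frac12,0)$ and the loss vectors $(\frac12,0,0)$ and $(0,1,0)$. The printed hypothesis allows $L=0$, which gives $\eta=1$ and a regret bound of $0$. The regret is $\frac3{10}$.
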